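# Virtualized Control over Fog Endpoints with Few Hidden States: High-Precision Synthesis in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon linear-quadratic control of an IoT node from a fog endpoint, with one request outstanding at a time. Inaltekin, Gorlatova and Chiang found the optimum policy and its cost for independent outages and constant latency. Known exact recursions also allow Markov outages, provided that the controller sees the Markov state. We let outages and latencies be generated jointly by a *hidden* Markov model with $d$ states, independent of the plant noise. The exact recursion then runs over exponentially many histories. We show that the gains of a policy within $2^{-b}$ of the optimum can nevertheless be computed in time $(S+b)^{O(d)}$, where $S$ is the length of the rational input. For fully observed plants, so can the minimum cost. No stability or mixing assumption is needed. If the dimensions are fixed and the nonzero posterior probabilities have bounded ratios, relative error $\varepsilon$ over $N$ slots takes $N\,\mathrm{polylog}(N/\varepsilon)$ arithmetic operations. Under the Exponential Time Hypothesis, the exponent $O(d)$ cannot be lowered to $o(d)$ for endpoints with time-varying statistics. For partially observed plants, evaluating the minimum cost to $b$ bits is #P-hard even with independent outages.

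## I. Introduction

Fog computing allows the feedback loop of a drone or a robot to be closed by software running anywhere between the device and the cloud. Placing this software means weighing how often an endpoint answers against how quickly it does so.

Inaltekin, Gorlatova and Chiang [1] formulated this choice as a linear-quadratic control problem. Their endpoint has a constant latency and an ON/OFF status that stays ON with probability $p$ and stays OFF with probability $q$. Their main results, Theorems 5 and 7 in [1], give the optimum policy and its cost when $p=1-q$, that is, when outages are independent. For $p>1-q$ they give bounds, because averaging over all ON/OFF paths is impractical.

For that particular chain, known methods remove the obstacle, since the current status summarizes the past. The situation changes when outages and slow replies are caused by something the controller cannot see, such as the load of other tenants. Every past refusal and delay is then evidence about the load, and the optimum gain can depend on the whole history. Can the controller and its cost still be computed without enumerating histories?

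We show that they can when the number $d$ of hidden states is fixed. Throughout, the horizon is finite, one request is outstanding at a time, and the endpoint is unaffected by the plant. Our contributions are as follows.

- We give a recursion of bounded size for any $d$-state hidden Markov model of reliability and latency. It yields the gains of a $(1+\varepsilon)$-optimal policy and, for fully observed plants, the minimum cost within the same factor. For fixed $d$, its size is polylogarithmic in $1/\varepsilon$ and does not depend on the entries of the plant matrices (Theorem 3).
- We prove that additive error $2^{-b}$ is achievable in $(S+b)^{O(d)}$ bit operations on rational inputs of length $S$ (Theorem 4).
- We show that two restrictions above are unavoidable under standard complexity assumptions. The exponent cannot be $o(d)$ when endpoint statistics may vary with time (Theorem 5). The minimum cost of a partially observed plant is #P-hard to evaluate to $b$ bits, already in the setting of [1] (Theorem 6).

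Section II reviews earlier work, and Section III gives the model. Section IV derives the exact optimum. Section V contains the main results, Section VI establishes their limits, and Section VII concludes.

## II. Related Work

Our results draw on networked control and on model reduction for parametric problems.

The papers [2], [3] treat independent packet losses. In [3], separation is proved when losses are acknowledged, and the optimum cost with noisy measurements is bounded from both sides. When a Markov network state is visible, coupled Riccati equations for jump linear systems apply [4]. This route was followed for two-state losses in [5], and for two-state losses with constant input delay in [6], [7]. The recent paper [8] treats finite-state channels whose state is reported one step late. These works also cover features that we do not, including held inputs and infinite horizons. However, they need only finitely many matrices per slot because the network state is observed.

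For an unobserved state, as in the Gilbert–Elliott model [9], the posterior distribution takes its place. One can then retain a fixed window of past losses [10], restrict the gain to depend on a detector output [11], or put a grid on the posteriors [12]. We know of no earlier method for this problem that guarantees error $\varepsilon$ in time polynomial in the horizon and in $\log(1/\varepsilon)$.

Several ingredients are borrowed. Section IV is standard dynamic programming for quadratic control with random coefficients, in the spirit of [13], and is included for completeness. Lemma 1 is a semidefinite form of the reduced basis method for parametric elliptic equations. In that field, logarithmically spaced samples appear in [14], Neumann series bounds in [15], and dyadic cells for high-contrast parameters in [16]. Simplifying a value function at each stage within a multiplicative slack is the idea of relaxed dynamic programming [17].

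What we add is that the Riccati recursion over posteriors and the reduced basis step preserve the same class of functions. They can therefore be alternated over the whole horizon without amplifying relative errors.

## III. Virtualized Control over a Hidden Markov Endpoint

In this section, we describe the plant, the endpoint and the optimization problem.

### A. System Model

The IoT node obeys
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad z_k=C_kx_k+v_k \tag{1}$$
for $k=0,\dots,N-1$, where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^s$ and $x_0$ is known. The noise vectors are mutually independent, and $w_k$ has mean zero and covariance $W_k$. They need not be Gaussian. The state is *fully observed* if $z_k=x_k$.

Request $j$ leaves the node at time $t_j$, with $t_0=0$, and carries $z_{t_j}$. If the endpoint serves it, we write $\tau_j=1$, and the controller returns a command $\mu_j$. Otherwise $\tau_j=0$ and $\mu_j=0$. The round trip ends at time $t_{j+1}>t_j$, when the node applies $u_{t_{j+1}}=\mu_j$ and sends the next request. In all other slots, $u_k=0$.

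**Definition 1.** A *$d$-state endpoint* consists of a finite outcome set $\mathcal O$, a latency map $m:\mathcal O\to\{1,\dots,M\}$ with $M\le N$, a status map $\tau:\mathcal O\to\{0,1\}$, and nonnegative $d\times d$ matrices $\Pi_{k,o}$ such that $\sum_o\Pi_{k,o}$ is stochastic. Its hidden states $\theta_j$ and outcomes $o_j$ satisfy
$$\Pr\{o_j=o,\ \theta_{j+1}=i'\mid \theta_j=i,\ t_j=k,\ \text{past}\}=\Pi_{k,o}(i,i'), \tag{2}$$
with $t_{j+1}=t_j+m(o_j)$ and $\tau_{j+1}=\tau(o_j)$.

The status $\tau_0$ and the law $\beta^{(0)}$ of $\theta_0$ are given. A random first status is handled by averaging. The endpoint process is independent of all noise vectors.

The node logs outcomes and attaches the log to its requests. The information available for request $j$ is
$$H_j=\{o_l,\mu_l: l<j\}\cup\{z_{t_l}: l\le j,\ \tau_l=1\}.$$
In particular, a command is chosen before its own latency is known.

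For a nonnegative row vector $\beta$, let $|\beta|$ be the sum of its entries. The *belief* $\beta^{(j)}$ is the law of $\theta_j$ given $H_j$. Since $H_j$ is a function of past outcomes and noise,
$$\Pr\{o_j=o\mid H_j\}=|\beta^{(j)}\Pi_{t_j,o}|,\qquad 
\beta^{(j+1)}=\frac{\beta^{(j)}\Pi_{t_j,o_j}}{|\beta^{(j)}\Pi_{t_j,o_j}|}. \tag{3}$$

The delayed model of [1] is the case $m\equiv M$, $d=2$ and $\theta_j=\tau_j$. Under the assumption $p=1-q$ made there, one can take $d=1$.

### B. Cost Minimization Problem

A policy $\pi$ is *feasible* if each $\mu_j$ is a square-integrable function of $H_j$ that vanishes when $\tau_j=0$. With $Q_k\succeq0$ and $R_k\succ0$, we seek
$$J^\star=\inf_\pi J_\pi,\qquad J_\pi=\mathsf E\Big[\sum_{k=0}^{N}x_k^\top Q_kx_k+\sum_{k=0}^{N-1}u_k^\top R_ku_k\Big]. \tag{4}$$
To avoid boundary cases, we let requests continue beyond the horizon. All plant, noise and cost data with index $k\ge N$, except $Q_N$, are set to zero.

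## IV. The Optimum Virtual Controller

This section gives the exact solution of (4). Put $F_{k,l}=A_{k+l}\cdots A_{k+1}$, with $F_{k,0}=I$, and
$$\Omega_{k,l}=\sum_{h=0}^{l}F_{k+h,l-h}W_{k+h}F_{k+h,l-h}^\top .$$
For a request sent at time $k$ with outcome $o$ and latency $m=m(o)$, we suppress $k$ and write
$$\Pi_o=\Pi_{k,o},\quad F_o=F_{k,m},\quad B_o=B_{k+m},\quad \Sigma_o=A_{k+m}\Omega_{k,m-1}A_{k+m}^\top,$$
$$g_o(\xi,\mu)=\sum_{l<m}\xi^\top F_{k,l}^\top Q_{k+1+l}F_{k,l}\,\xi+\mu^\top R_{k+m}\mu,\qquad e_o=\sum_{l<m}\mathrm{Tr}(Q_{k+1+l}\Omega_{k,l}).$$

We define matrices $K_k^\tau(\beta)$ and scalars $c_k(\beta)$ for all $\beta\ge0$, backward in time. They vanish for $k\ge N$. For $k<N$, abbreviate $K_o=K^{\tau(o)}_{k+m(o)}$ and $c_o=c_{k+m(o)}$, and let
$$G_k(\beta;\xi,\mu)=\sum_o\Big[|\beta\Pi_o|\,g_o(\xi,\mu)+(F_o\xi+B_o\mu)^\top K_o(\beta\Pi_o)(F_o\xi+B_o\mu)\Big]. \tag{5}$$
Then
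$$\begin{aligned}
\xi^\top K_k^0(\beta)\xi&=G_k(\beta;\xi,0),\qquad \xi^\top K_k^1(\beta)\xi=\min_\mu G_k(\beta;\xi,\mu),\\
c_k(\beta)&=\sum_o\Big[|\beta\Pi_o|\,e_o+\mathrm{Tr}\big(K_o(\beta\Pi_o)\Sigma_o\big)+c_o(\beta\Pi_o)\Big].
\end{aligned} \tag{6}$$
These functions are positive semidefinite and positively homogeneous of degree one in $\beta$. The minimum is attained at $\mu=-V_k(\beta)\xi$, where
$$V_k(\beta)=\Big(\sum_o\big[|\beta\Pi_o|R_{k+m(o)}+B_o^\top K_o(\beta\Pi_o)B_o\big]\Big)^{\dagger}\sum_oB_o^\top K_o(\beta\Pi_o)F_o \tag{7}$$
and $\dagger$ denotes the pseudo-inverse.

### A. Fully Observed State Information

**Theorem 1.** *Assume that the state is fully observed, and let $\xi_j=A_{t_j}x_{t_j}+B_{t_j}u_{t_j}$. Then the policy $\mu_j=-\tau_jV_{t_j}(\beta^{(j)})\xi_j$ is optimum, and*
$$J^\star=x_0^\top Q_0x_0+\xi_0^\top K_0^{\tau_0}(\beta^{(0)})\xi_0+c_0(\beta^{(0)}). \tag{8}$$

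*Proof.* Let $\mathcal F_j$ be generated by $o_0,\dots,o_{j-1}$ and the $w_k$ with $k<t_j$. It contains $H_j$, and (3) remains valid given $\mathcal F_j$.

Condition on $\mathcal F_j$ and $o_j=o$, and put $k=t_j$. For $l<m(o)$, the vector $x_{k+1+l}-F_{k,l}\xi_j$ is a linear combination of $w_k,\dots,w_{k+l}$, with mean zero and covariance $\Omega_{k,l}$. Likewise,
$$\xi_{j+1}=F_{o_j}\xi_j+B_{o_j}\mu_j+\nu_{j+1},\qquad \mathsf E[\nu_{j+1}\mid\mathcal F_j,o_j]=0, \tag{9}$$
where $\nu_{j+1}$ does not depend on the policy and has conditional covariance $\Sigma_o$. Grouping the terms of (4) by requests gives
$$J_\pi=J_e+\sum_{j=0}^{N-1}\mathsf E\,g_{o_j}(\xi_j,\mu_j), \tag{10}$$
where $J_e=x_0^\top Q_0x_0+\sum_j\mathsf E\,e_{o_j}\ge0$ does not depend on the policy.

Put $K_{(j)}=K^{\tau_j}_{t_j}(\beta^{(j)})$ and $\nu_0=\xi_0$. The matrix $K_{(j+1)}$ is determined by $o_0,\dots,o_j$. Hence (3), (9) and homogeneity give
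$$\mathsf E\big[g_{o_j}(\xi_j,\mu_j)+\xi_{j+1}^\top K_{(j+1)}\xi_{j+1}-\nu_{j+1}^\top K_{(j+1)}\nu_{j+1}\,\big|\,\mathcal F_j\big]=G_{t_j}(\beta^{(j)};\xi_j,\mu_j). \tag{11}$$
The right side is at least $\xi_j^\top K_{(j)}\xi_j$, with equality for the stated policy. Summing over $j$ and using $K_{(N)}=0$, we obtain
$$J^\star=J_e+\sum_{j=0}^{N-1}\mathsf E\big[\nu_j^\top K_{(j)}\nu_j\big]. \tag{12}$$
Substituting the covariances $\Sigma_o$ and unrolling the recursion for $c_k$ yields (8). ∎

### B. Partially Observed State Information

**Theorem 2.** *For general measurements in (1), let $\xi_j=\mathsf E[x_{t_j+1}\mid H_j]$. Then $\mu_j=-\tau_jV_{t_j}(\beta^{(j)})\xi_j$ is optimum. Moreover, (9)–(12) hold with $\mathcal F_j=\sigma(H_j)$, for vectors $\nu_j$ and a constant $J_e\ge0$ that do not depend on the policy.*

*Proof.* Let $x_k^0,z_k^0$ be the states and measurements under zero input. For $k\le t_{j+1}$, the difference $x_k-x_k^0$ is determined by the outcomes and commands with index below $j$. By induction, $H_j$ therefore generates the same $\sigma$-algebra as $o_0,\dots,o_{j-1}$ together with the served measurements $z^0_{t_l}$, $l\le j$.

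It follows that the residuals $x_{t_j+1+l}-F_{t_j,l}\xi_j$ for $l<m(o_j)$, and the vector $\nu_{j+1}$ defined by (9), are the same as under zero input.

Given the past outcomes, $o_j$ is independent of the noise. Thus $\mathsf E[x_{t_j+1}\mid H_j,o_j]=\xi_j$, and later disturbances have conditional mean zero. The residuals then have conditional mean zero given $(H_j,o_j)$. By the tower property, so does $\nu_{j+1}$.

This proves (9) and (10), with $J_e$ equal to $x_0^\top Q_0x_0$ plus the expected cost of the residuals. The derivation of (11) and (12) is unchanged. ∎

For $d=1$ and constant latency, this is the problem solved in Theorems 5 and 7 of [1]. For the visible $(p,q)$ chain, only two beliefs occur, and (6) is a pair of coupled Riccati recursions. In general, request $j$ can see $|\mathcal O|^j$ different beliefs, so direct evaluation of (6) takes exponential time.

## V. Control Without Enumerating Histories

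For a fixed plan of future commands, the expected cost is linear in the belief. For a fixed belief, it is quadratic in the plan. We use these two facts to replace the exponentially large space of plans by a small subspace that serves all relevant beliefs.

### A. Pencils and Their Compression

**Definition 2.** A *pencil* of dimension $n$ and order $r$ is a tuple $P=(P_1,\dots,P_d)$ of positive semidefinite matrices of size $n+r$. With $P(\beta)=\sum_i\beta_iP_i$, it represents the matrix function $\Phi_P$ given by
$$x^\top\Phi_P(\beta)x=\min_{y\in\mathbb R^r}\begin{pmatrix}x\\y\end{pmatrix}^{\!\top} P(\beta)\begin{pmatrix}x\\y\end{pmatrix},\qquad \beta\ge0 .$$

The *spread* of a nonzero vector $\beta\ge0$ is the ratio of its largest entry to its smallest nonzero entry.

**Lemma 1.** *Let $P$ be a pencil of dimension $n$ and any order, and let $\ell,D\ge1$ be integers. There is a pencil $\tilde P$ of order at most $nd\,[(\ell+1)(D+1)]^{d-1}$ such that*
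$$\Phi_P(\beta)\preceq\Phi_{\tilde P}(\beta)\preceq(1+4^{-D})\,\Phi_P(\beta) \tag{13}$$
*for every $\beta$ of spread at most $2^\ell$.*

*Proof.* We first construct $\tilde P$. A *cell* is a pair $(i_*,\gamma)$ with $\gamma_{i_*}=1$ and $\gamma_i\in\{0,1,2^{-1},\dots,2^{-(\ell-1)}\}$ for $i\ne i_*$. There are $d(\ell+1)^{d-1}$ cells.

Let $E_1x=(x,0)$ and $E_2y=(0,y)$. For each cell, put
$$Z=E_2\big(E_2^\top P(\gamma)E_2\big)^\dagger E_2^\top,\qquad Y_0=-ZP(\gamma)E_1,\qquad X_0=E_1+Y_0 .$$
For each multi-index $\alpha\in\mathbb N^d$ with $\alpha_{i_*}=0$ and $1\le|\alpha|\le D$, put
$$Y_\alpha=X_\alpha=\sum_{i:\,\alpha_i\ge1}\gamma_iZP_iX_{\alpha-1_i},$$
where $1_i$ is the $i$th unit multi-index.

Let $\Psi$ consist of the block column $E_1$ followed by all the $Y_\alpha$ of all cells, including $\alpha=0$. Define $\tilde P_i=\Psi^\top P_i\Psi$. Each cell contributes at most $(D+1)^{d-1}$ blocks, which gives the stated order. Every $Y_\alpha$ maps into the range of $E_2$. Thus $\Phi_{\tilde P}$ is the same minimum as $\Phi_P$, taken over a subspace, and the first inequality in (13) follows.

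For the second inequality, scale $\beta$ so that its largest entry is one. Choose a cell with
$$\beta_i=(1-\lambda_i)\gamma_i,\qquad 0\le\lambda_i\le\tfrac12,\qquad\lambda_{i_*}=0 .$$
The matrix $\Delta=P(\gamma)-P(\beta)=\sum_i\lambda_i\gamma_iP_i$ satisfies
$$0\preceq\Delta\preceq\tfrac12P(\gamma)\preceq P(\beta).$$
If $E_2^\top P(\gamma)E_2y=0$, then $P(\gamma)E_2y=\Delta E_2y=0$. The properties of the pseudo-inverse therefore give
$$E_2^\top P(\gamma)X_0=0,\qquad E_2^\top P(\gamma)Z\Delta=E_2^\top\Delta,\qquad ZP(\gamma)Z=Z. \tag{14}$$

Write $\|\eta\|_\gamma^2=\eta^\top P(\gamma)\eta$, and similarly for $\beta$. By (14) and the Cauchy–Schwarz inequality for $\Delta$,
$$\|Z\Delta\eta\|_\gamma^2=\eta^\top\Delta(Z\Delta\eta)\le\tfrac12\|\eta\|_\gamma\|Z\Delta\eta\|_\gamma .$$
Hence $Z\Delta$ contracts this seminorm by a factor of at least two.

Fix $x$ and consider the trial vector
$$\zeta=\sum_{h=0}^D(Z\Delta)^hX_0x=E_1x+\sum_{\alpha}\lambda^\alpha Y_\alpha x. \tag{15}$$
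It is admissible in the minimum defining $x^\top\Phi_{\tilde P}(\beta)x$. By (14), its residual telescopes:
$$E_2^\top P(\beta)\zeta=-E_2^\top\Delta\eta,\qquad \eta=(Z\Delta)^DX_0x .$$

Let $\zeta^\star$ attain $x^\top\Phi_P(\beta)x$, and put $e=\zeta-\zeta^\star$. Then $e$ lies in the range of $E_2$, and $E_2^\top P(\beta)\zeta^\star=0$. Consequently,
$$\|\zeta\|_\beta^2-\|\zeta^\star\|_\beta^2=\|e\|_\beta^2=-e^\top\Delta\eta\le\|e\|_\beta\,\|\eta\|_\gamma/\sqrt2 .$$
The first identity in (14) says that $X_0x$ is a minimizer for $\gamma$. It follows that
$$\|e\|_\beta^2\le\tfrac12\,4^{-D}\,x^\top\Phi_P(\gamma)x\le4^{-D}\,x^\top\Phi_P(\beta)x,$$
which proves (13). ∎

Neither the order of $\tilde P$ nor the error depends on the order or the conditioning of $P$. Moreover, the output is again a pencil, so the lemma can be applied repeatedly.

### B. The Compressed Recursion

Call $(k,\beta)$ *reachable* if $k<N$ and $\beta$ is a positive multiple of a belief that occurs with positive probability at a request sent at time $k$. Let $\ell\ge1$ be an integer such that all reachable beliefs have spread at most $2^\ell$.

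Such an $\ell$ is easy to find. Suppose that all nonzero entries of $\beta^{(0)}$ and the $\Pi_{k,o}$ are at least $2^{-\ell_0}$, for an integer $\ell_0\ge1$.

- The value $\ell=N\ell_0$ always works, since the nonzero entries of $\beta^{(0)}\Pi_{t_0,o_0}\cdots\Pi_{t_{j-1},o_{j-1}}$ lie in $[2^{-(j+1)\ell_0},1]$.
- The value $\ell=\ell_0$ works if each column of each $\Pi_{k,o}$ is either zero or entrywise positive. In that case, the nonzero entries of $\beta\Pi_{k,o}$ lie in $[2^{-\ell_0}|\beta|,|\beta|]$.

**Theorem 3.** *Consider any plant (1) and any $d$-state endpoint, with $\ell$ as above. For $0<\varepsilon\le1$, put*
$$D=\lceil\log_4(2N/\varepsilon)\rceil,\qquad r=nd\,[(\ell+1)(D+1)]^{d-1},\qquad \rho=s+M+3n|\mathcal O|r .$$
*With $O(N\rho^4)$ exact arithmetic operations, one can construct gain functions $\tilde V_k$, each evaluable in $O(\rho^4)$ operations, such that the policy $\mu_j=-\tau_j\tilde V_{t_j}(\beta^{(j)})\xi_j$ costs at most $(1+\varepsilon)J^\star$. Here $\xi_j$ is the estimate in Theorem 1 or 2, whose computation is not counted.*

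*If the state is fully observed, the same computation gives a number $\tilde J$ with $J^\star\le\tilde J\le(1+\varepsilon)J^\star$.*

*Proof.* We construct functions $\tilde K_k^\tau$ and $\tilde c_k$, represented by pencils of order at most $r$ and of dimensions $n$ and $1$, respectively. They vanish for $k\ge N$.

Suppose that they are available after time $k$. Let $\hat K_k^\tau$, $\hat c_k$ and $\tilde V_k$ be given by (5)–(7), with $\tilde K_o,\tilde c_o$ in place of $K_o,c_o$.

*First, $\hat K_k^\tau$ and $\hat c_k$ are represented by pencils.* If $P^o$ represents $\tilde K_o$, then $\xi^\top\hat K^1_k(\beta)\xi$ is the minimum over $\mu$ and $(y_o)_{o\in\mathcal O}$ of
$$\sum_o\Big[|\beta\Pi_o|\,g_o(\xi,\mu)+\begin{pmatrix}F_o\xi+B_o\mu\\y_o\end{pmatrix}^{\!\top}P^o(\beta\Pi_o)\begin{pmatrix}F_o\xi+B_o\mu\\y_o\end{pmatrix}\Big].$$
This expression is linear in $\beta$. The coefficient of each $\beta_i$ is a positive semidefinite form because $\Pi_o\ge0$. Fixing $\mu=0$ gives a pencil for $\hat K_k^0$.

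For $\hat c_k$, use an $LDL^\top$ factorization to write $\Sigma_o=\sum_{h=1}^na_hf_hf_h^\top$ with $a_h\ge0$. For a scalar $x$,
$$x^2\,\mathrm{Tr}\big(\tilde K_o(\beta\Pi_o)\Sigma_o\big)=\sum_ha_h\,(xf_h)^\top\tilde K_o(\beta\Pi_o)(xf_h).$$
Giving each of these terms, and each $x^2\tilde c_o(\beta\Pi_o)$, its own minimization variables yields a pencil for $\hat c_k$.

All three pencils have matrices of size at most $\rho$. We apply Lemma 1 to them to obtain $\tilde K_k^0$, $\tilde K_k^1$ and $\tilde c_k$.

*Second, we bound the error.* Put $\delta=4^{-D}$. For reachable $(k,\beta)$, we claim that
$$K_k^\tau(\beta)\preceq\hat K_k^\tau(\beta)\preceq\tilde K_k^\tau(\beta)\preceq(1+\delta)^{N-k}K_k^\tau(\beta), \tag{16}$$
and likewise for $c_k$.

Each successor $(k+m(o),\beta\Pi_o)$ is reachable, has zero weight, or lies beyond the horizon. In the last two cases all its functions vanish. The right sides of (6) are monotone in the successor functions. Multiplying those functions by a constant at least one increases the right sides by at most that factor. Backward induction and (13) now prove (16).

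Since $(1+\delta)^N\le e^{\varepsilon/2}\le1+\varepsilon$, evaluating (8) with $\tilde K_0,\tilde c_0$ gives $\tilde J$.

*Third, we bound the cost of the policy.* Identity (11) holds with $\tilde K$ in place of $K$ on both sides. Under the gains $\tilde V$, its right side equals $\xi_j^\top\hat K_{(j)}\xi_j$, which is at most $\xi_j^\top\tilde K_{(j)}\xi_j$. Summing over $j$ gives
$$J_\pi\le J_e+\sum_j\mathsf E\big[\nu_j^\top\tilde K_{(j)}\nu_j\big]. \tag{17}$$
The $\nu_j$ and $J_e\ge0$ do not depend on the policy. By (12) and (16), the right side is at most $(1+\varepsilon)J^\star$.

*Finally, we count operations.* Building the three pencils for one slot takes $O(\rho^4)$ operations. Each compression uses at most $r$ pseudo-inverses, at most $2dr$ matrix-vector products for the $Y_\alpha$, and $d$ congruences, all of size at most $\rho$. This is again $O(\rho^4)$. Evaluating a gain requires $|\mathcal O|$ Schur complements and formula (7), within the same bound. ∎

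There are two features of this result to note. First, the operation count is the same for stable and unstable plants, and the error is relative even when $J^\star$ grows exponentially with $N$. Second, when $n,s,d,M,|\mathcal O|$ and $\ell$ are fixed, the count is
$$O\big(N\log^{4(d-1)}(2N/\varepsilon)\big).$$
Hidden load then costs only a polylogarithmic factor over the $O(N)$ recursion for independent outages in [1].

Exact arithmetic can conceal growth in the length of numbers. The next theorem removes this concern, and it needs no bound on the spread.

**Theorem 4.** *Assume that $x_0$, the matrices $A_k,B_k,W_k,Q_k,R_k$ and the endpoint data are rational and listed slot by slot, with total length $S$ bits. Let $b\ge1$ be an integer. In $(S+b)^{O(d)}$ bit operations, one can construct a rule that maps past outcomes to gains, within the same time bound per request, and whose policy costs at most $J^\star+2^{-b}$. As before, the computation of $\xi_j$ is not counted.*

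*If the state is fully observed, $J^\star$ can be computed within $2^{-b}$ in the same time.*

*Proof.* We make all endpoint probabilities positive and round each compressed pencil upward. The details are in Appendix A. ∎

**Virtual Controller Placement:** For a fully observed node, compute $\tilde J$ for every candidate endpoint and choose the smallest value. The minimum cost at the chosen endpoint is within a factor $1+\varepsilon$ of the best available. The comparison accounts for bursty outages, random latency and any dependence between them that Definition 1 can express.

## VI. Limits of Efficient Computation

Theorem 4 is polynomial only for fixed $d$, and it evaluates the cost only for fully observed plants. We now show that neither restriction is an artifact of the method.

We use the following result of [18]. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph on $V$ vertices has a $\kappa$-clique in time $f(\kappa)V^{o(\kappa)}$, for any computable $f$.

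**Theorem 5.** *Assume ETH, and allow $\Pi_{k,o}$ to depend on $k$ as in Definition 1. No algorithm computes $J^\star$ within $2^{-b}$ in time $f(d)(S+b)^{o(d)}$, for any computable $f$. This holds even for noiseless, fully observed plants with unit latency and two outcomes.*

*Proof.* A belief with $\kappa+1$ entries can record a choice of $\kappa$ vertices, and a pencil can test whether they form a clique. The reduction is in Appendix B. ∎

For the second limit, we use Valiant's theorem that counting the edge subsets of an undirected graph that connect two given vertices is #P-complete [19].

**Theorem 6.** *For partially observed plants, computing $J^\star$ within $2^{-b}$, with $b$ given in unary, is #P-hard. This holds even with unit latency, possibly degenerate Gaussian noise, and requests served independently with probability $1/2$.*

*Proof.* Take a graph with $V$ vertices, $L$ edges and distinct terminals $a,a'$. The state consists of one coordinate $y_i$ per vertex and one further coordinate $y_*$. Set $x_0=0$, $A_k=I$, $R_k=1$ and $N=L+3$.

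The only disturbance is $w_0$. It makes the $y_i$ independent centered Gaussians, with variance $1$ at $a$, variance $0$ at $a'$, and variance $\vartheta=2^{L+3}V$ elsewhere. For $1\le k\le L$, the measurement $z_k$ is the noiseless difference of $y$ across edge $k$. All other measurements are zero.

Only the command of request $L+1$ affects the plant, and it is added to $y_*$. The only state cost is the terminal cost $(y_a-y_*)^2$.

If this request is served, its optimum command is $\hat y_a/2$, where $\hat y_a$ is the conditional mean of $y_a$. Hence
$$J^\star=1-\tfrac14\mathsf E\hat y_a^2,\qquad 4J^\star-3=\mathsf E(y_a-\hat y_a)^2 .$$

If the served edges connect $a$ to $a'$, the estimation error is zero. Otherwise, if the component of $a$ has $c$ vertices, the error variance is $(1+(c-1)/\vartheta)^{-1}$, which lies in $[1-2^{-L-3},1]$.

Thus $4J^\star-3$ is within $2^{-L-3}$ of the disconnection probability. That probability is a multiple of $2^{-L}$, so accuracy $b=L+5$ determines it exactly. ∎

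The instances in this proof belong to the setting of Theorem 7 in [1]. Unless #P-complete problems can be solved in polynomial time, the expected estimation error left unevaluated there has no general polynomial-time evaluation to $b$ bits. The gains remain efficiently computable by Theorem 4.

## VII. Conclusions, Future Work and Discussions

We have extended the optimum virtual controller of [1] from independent outages and constant latency to hidden Markov reliability and latency. For a fixed number of hidden states, near-optimum gains can be computed in time polynomial in the input length and the number of accurate bits. For fully observed plants, so can the minimum cost. Under ETH, the linear growth of the exponent with $d$ is optimal for time-varying endpoints.

Several questions remain. First, Theorem 5 concerns high precision and time-varying statistics, so faster algorithms may exist for coarse accuracy or time-homogeneous endpoints. Second, we have not treated infinite horizons or several outstanding requests. Finally, our operation counts are worst-case bounds that have not been optimized or tested numerically, and much smaller pencils may suffice in practice.

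## Appendix A: Proof of Theorem 4

Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(S)}$, for a fixed polynomial that does not depend on $b$ or on the endpoint probabilities.

**Step 1: a priori bounds.** The coefficients of $F_o$, $g_o$, $\Sigma_o$ and $e_o$ are moderate. Taking $\mu=0$ in (6) gives
$$\|K_k^\tau(\beta)\|\le\Gamma|\beta|,\qquad c_k(\beta)\le\Gamma|\beta|$$
for a moderate $\Gamma$.

Suppose that (7) is evaluated with positive semidefinite matrices of norm at most $(\Gamma+1)|\beta\Pi_o|$. Let $\chi$ be the sum of $|\beta\Pi_o|$ over the outcomes with $k+m(o)<N$. The other outcomes contribute nothing to (7). If $\chi=0$, the gain is zero. Otherwise, the inverted matrix is at least $\chi\min_{k<N}\lambda_{\min}(R_k)I$, and the second factor has norm at most $\chi$ times a moderate number. In both cases the gain is moderate.

Now consider any policy that multiplies $\xi_j$ by moderate gains determined by past outcomes. For a fixed outcome sequence, $\mathsf E\|\xi_j\|^2\le\mathsf E\|x_{t_j+1}\|^2$. Thus one plus the second moment of the state grows by at most a moderate factor per request. The conditional cost given the outcome sequence is therefore bounded by a moderate $\Gamma'$. It does not depend on the endpoint probabilities.

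**Step 2: removing zeros.** With $\mathbf 1$ the all-ones column, replace the endpoint data by
$$(1-\omega)\Pi_{k,o}+\frac{\omega}{d|\mathcal O|}\mathbf 1\mathbf 1^\top,\qquad (1-\omega)\beta^{(0)}+\frac\omega d\mathbf 1^\top .$$
The first $N$ outcomes under the two laws can be coupled to agree with probability at least $1-(N+1)\omega$. The cost of every policy in Step 1 thus changes by at most $(N+1)\omega\Gamma'$. So does $J^\star$, because the optimum policies of both models are of that form. On histories of zero probability we use the zero gain.

Take $\omega=2^{-b-\mathrm{poly}(S)}$ so that this change is at most $2^{-b-2}$. From now on, we work with the new endpoint. Its beliefs are entrywise positive, and $\ell=\lceil\log_2(d|\mathcal O|/\omega)\rceil$ is admissible. We use only the cells with $\gamma>0$ in Lemma 1.

**Step 3: rounding.** Put $\delta=4^{-D}$. After each compression, replace every $\tilde P_i$ by a dyadic matrix $P_i^\sharp$ with
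$$\tilde P_i\preceq P_i^\sharp\preceq\tilde P_i+\frac{\delta}{1+r}I .$$
This is done by rounding symmetrically to $O(D+\log(n+r))$ fractional bits and adding a small multiple of $I$.

In the coordinates of $\tilde P$, the trial vector (15) consists of $x$, the blocks $\lambda^\alpha x$ of one cell, and zeros. Its squared norm is at most $(1+r)\|x\|^2$. For reachable beliefs, the rounded functions therefore satisfy
$$\hat K_k^\tau(\beta)\preceq\tilde K_k^\tau(\beta)\preceq(1+\delta)\hat K_k^\tau(\beta)+\delta|\beta|I,$$
and likewise for $c_k$. In particular, they still dominate the exact functions, and (17) remains valid.

Suppose that after time $k$ the computed functions exceed the exact ones by at most $a|\beta|$ in norm. Use the exact gain as a trial control in (6). This shows that $\hat K_k^\tau$ and $\hat c_k$ have error at most $\Gamma''a|\beta|$, for a moderate $\Gamma''\ge1$. The error after compression and rounding is then at most
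$$\big(2\Gamma''a+\delta\Gamma+\delta\big)|\beta| .$$
After $N$ steps, every error is at most $\delta|\beta|$ times a moderate number.

The sum $\sum_j\mathsf E\|\nu_j\|^2$ is also moderate. Indeed, it can be evaluated under zero input, and $\mathsf E\|\nu_j\|^2\le\mathsf E\|\xi_j\|^2$ by (9).

We may thus choose $D=b+\mathrm{poly}(S)$ so that all function errors are at most $|\beta|$, and the excesses in (8) and (17) are at most $2^{-b-2}$. The computed gains are then moderate by Step 1. Step 2 transfers both guarantees to the original endpoint, with total error below $2^{-b}$.

**Step 4: length of the numbers.** The leading block of a pencil is obtained by setting all minimization variables to zero. It follows the recursion with $\mu=0$, is unchanged by compression, and increases by at most $I$ under rounding. Hence it is moderate.

The Cauchy–Schwarz argument in Lemma 1 gives $\|\gamma_iZP_i\eta\|_\gamma\le\|\eta\|_\gamma$. Also, $X_0x$ and $Y_0x$ are orthogonal in this seminorm, and their difference is $E_1x$. It follows that
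$$\|Y_\alpha x\|_\gamma\le d^D\|E_1x\|_\gamma .$$
Since $P_i\preceq2^\ell P(\gamma)$, the diagonal entries of $\tilde P_i$ are at most $2^\ell d^{2D}$ times a moderate number. Positive semidefiniteness gives the same bound for all entries. Every stored number thus has $\mathrm{poly}(S+b)$ bits.

Between roundings, we perform rational factorizations, pseudo-inversions, and a linear recursion of depth $D$, on matrices of size at most $\rho$. These take time polynomial in $\rho$, $D$ and the length of the stored numbers. Here $\rho=(S+b)^{O(d)}$. Unnormalized beliefs have $\mathrm{poly}(S+b)$ bits, so gains can be evaluated within the same bound. ∎

## Appendix B: Proof of Theorem 5

Take a simple graph on $\{0,\dots,V-1\}$ with at least one edge, and let $2\le\kappa\le V$. The latency is one, each outcome is the status of the next request, and $\tau_0=0$. The hidden state $\theta$ is uniform on $\{0,\dots,\kappa\}$ and never changes, so $d=\kappa+1$.

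**The endpoint.** After request $0$ come $\kappa$ blocks of $V-1$ requests, whose commands do not affect the plant. Given $\theta$, each request in block $l$ is served independently, with probability $2/3$ if $\theta=l$ and $1/2$ otherwise.

Let $a_l$ be the number served in block $l$. The resulting belief satisfies
$$\beta_l=\phi_{a_l}\beta_0\quad(1\le l\le\kappa),\qquad \phi_a=(2/3)^{V-1}2^a .$$
Every tuple $(a_1,\dots,a_\kappa)$ of vertices has probability at least $2^{-\mathrm{poly}(V)}$.

The next request, called the *decision*, is always served. It is followed by *tests* $0,\dots,\kappa$. Test $l$ is refused exactly when $\theta=l$.

**A matrix that detects cliques.** We use the standard encoding of a polynomial by weighted paths [20]. For each pair $1\le l<l'\le\kappa$, join two terminals by parallel paths, one for each ordered pair $(a,a')$ of adjacent vertices. That path has $4(V-1)$ edges. Their weights are the linear forms
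$$\beta_l-\phi_c\beta_0\quad(c\ne a),\qquad \beta_{l'}-\phi_c\beta_0\quad(c\ne a'),$$
each used twice.

Connect these networks in series. Let $s=\mathrm{poly}(V)$ be the number of nodes, let $\mathrm{in}$ and $\mathrm{out}$ be the two ends, and let $T(\beta)=\sum_l\beta_lT_l$ be the symmetric weighted adjacency matrix.

The ends are at distance $h=2\kappa(\kappa-1)(V-1)$. A walk of that length between them selects one path in each network. Hence
$$U(\beta):=\big(T(\beta)^h\big)_{\mathrm{in},\mathrm{out}}=\prod_{l<l'}\ \sum_{(a,a')}\ \prod_{c\ne a}(\beta_l-\phi_c\beta_0)^2\prod_{c\ne a'}(\beta_{l'}-\phi_c\beta_0)^2 .$$
At the belief held at the decision, $U(\beta)$ is positive if $a_1,\dots,a_\kappa$ form a clique and zero otherwise. Every nonzero linear factor has modulus at least $2^{-\mathrm{poly}(V)}$.

Thus $\mathsf E\,U(\beta)=0$ if there is no $\kappa$-clique. Otherwise, $\mathsf E\,U(\beta)\ge\eta$ for an explicit $\eta=2^{-\mathrm{poly}(V)}$. Choose an integer $\Lambda$ with $\sum_l\|T_l\|\le\Lambda\le2^{\mathrm{poly}(V)}$, and put $\epsilon=\eta/(8\Lambda^{h+1})$.

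**The plant.** The state consists of registers $y_0,\dots,y_\kappa,y_*\in\mathbb R^s$, and $A_k=I$. Initially $y_l=0$ and $y_*=-e$, for a vector $e$ chosen below.

The decision command $\mu$ is added to every register and has weight matrix $I-\epsilon\sum_lT_l$. The command of test $l$ is added to $y_l$ and has weight matrix $Q^{(l)}=2(I+\epsilon T_l)$. These matrices are positive definite because $\epsilon\Lambda\le1/8$. All other commands have weight $I$.

The horizon ends once the last test command has acted. The only state cost is the terminal cost $\|y_*\|^2+\sum_ly_l^\top Q^{(l)}y_l$.

A refused test contributes $\mu^\top Q^{(l)}\mu$. A served test optimally applies $-\mu/2$ and contributes half as much. Given $\theta$, the total cost is therefore
$$\mu^\top\big((\kappa+4)I+\epsilon T_\theta\big)\mu-2e^\top\mu+\|e\|^2 .$$
Averaging over the belief and minimizing in $\mu$ gives
$$J^\star(e)=\|e\|^2-\mathsf E\Big[e^\top\big((\kappa+4)I+\epsilon T(\beta)\big)^{-1}e\Big].$$

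Let $e_\pm$ be the sum and difference of the unit vectors at $\mathrm{in}$ and $\mathrm{out}$. Expand the inverse in a Neumann series. Powers of $T(\beta)$ below $h$ have zero $(\mathrm{in},\mathrm{out})$ entry, and $h$ is even. Hence
$$J^\star(e_-)-J^\star(e_+)=\frac{4\epsilon^h}{(\kappa+4)^{h+1}}\big(\mathsf E\,U(\beta)+\varsigma\big),\qquad|\varsigma|\le\Lambda^h\sum_{i\ge1}(\epsilon\Lambda)^i\le\frac\eta4 .$$

Two evaluations of $J^\star$ with $S,b=\mathrm{poly}(V)$ and $d=\kappa+1$ therefore decide whether a $\kappa$-clique exists. The degrees of these polynomials do not depend on $\kappa$. An algorithm as in the theorem would thus contradict the result of [18]. ∎
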